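# When does the ℓ₁-relaxation give a constant-factor bound for sparse PCA with several components?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) seeks $r$ orthonormal directions, each with at most $k$ nonzero loadings, that explain as much variance as possible. A standard surrogate keeps the orthonormality constraint and bounds the $\ell_1$-norm of each direction by $\sqrt k$. For one component, the two optimal values are known to agree up to a constant factor on every covariance matrix. We determine when this remains true for several components. With $\mu=\min\{\sqrt k,\max\{1,r/k\}\}$, the worst-case ratio over instances with at most $r$ components lies between $c\mu^c$ and $60\mu$, where $c>0$ is an absolute constant. For growing $k$, the surrogate therefore has a constant-factor guarantee if and only if $r=O(k)$. The gap appears although both problems impose exact orthogonality, and it persists when SPCA is allowed $\mu^ck$ nonzero loadings per component. The proof is information-theoretic.

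## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be a covariance matrix and let $r\le n$. Principal component analysis finds a matrix $V=(v_1,\dots,v_r)$ with orthonormal columns that maximizes $\operatorname{tr}(V^\top AV)$. The components are easier to interpret when each involves few features, which leads to

$$\lambda^{k,r}(A)\triangleq\max\{\operatorname{tr}(V^\top AV):\ V^\top V=I_r,\ \|v_j\|_0\le k\ \ \forall j\}.\tag{SPCA}$$

Many methods replace the cardinality constraint by the $\ell_1$-norm. The SCoTLASS estimator [11] does so one component at a time. Later methods optimize all components jointly under orthonormality constraints [5, 12], or relax further to a semidefinite program [18].

For $r=1$ this replacement is justified without assumptions on the data. Dey, Mazumder, Molinaro and Wang [8] proved that it changes the optimal value by at most a constant factor. Dey, Mazumder and Wang [9] used such a bound as the basis of a convex integer program that produces dual bounds for SPCA. When all components share one support, Dey, Molinaro and Wang [10] obtained a relaxation whose value is within a factor $O(\log r)$ of the optimum.

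Less is known when each component has its own support. Asteris et al. [1] treat disjoint supports. Cory-Wright and Pauphilet [6] give relaxations with instance-specific guarantees. Del Pia and Zhou [7] prove NP-hardness for two components and rank two, and give an approximation scheme when both quantities are fixed. To our knowledge, the worst-case quality of the $\ell_1$ surrogate has not been determined in this setting.

We show that the constant-factor guarantee survives up to $r=O(k)$ components and fails as soon as $k$ and $r/k$ both grow. The failure is the main result of the paper.

## 2 Main results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a vector or matrix, $\|\cdot\|_0$ counts nonzero entries. The letter $C$ denotes absolute constants that may change from line to line. Entropy $\mathsf H$ and mutual information $\mathsf I$ use natural logarithms.

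A $k$-sparse unit vector has $\ell_1$-norm at most $\sqrt k$, so SPCA has the relaxation

$$\mathrm{OPT}^{k,r}_{\ell_1}(A)\triangleq\max\{\operatorname{tr}(V^\top AV):\ V^\top V=I_r,\ \|v_j\|_1\le\sqrt k\ \ \forall j\}.\tag{$\ell_1$-relax}$$

Let $\mathrm{OPT}^{k,r}_{\rm conv}(A)$ be the value obtained when $V^\top V=I_r$ is weakened to $V^\top V\preceq I_r$. This makes the feasible region convex, and for $r=1$ it is the relaxation of [9]. We have $\lambda^{k,r}\le \mathrm{OPT}^{k,r}_{\ell_1}\le \mathrm{OPT}^{k,r}_{\rm conv}$.

Section 2.1 states the threshold. Sections 2.2 and 2.3 give its two halves.

### 2.1 Quality of the ℓ₁-relaxation for several components

Let $\rho(k,R)$ be the supremum of $\mathrm{OPT}^{k,r}_{\ell_1}(A)/\lambda^{k,r}(A)$ over all $r\le R$ and all nonzero $A\succeq0$ of order at least $r$. Define $\rho_{\rm conv}(k,R)$ in the same way, and put

$$\mu(k,R)\triangleq\min\{\sqrt k,\ \max\{1,R/k\}\}.$$

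**Theorem 1.** *There is an absolute constant $c>0$ such that, for all positive integers $k$ and $R$,*

$$c\,\mu(k,R)^c\ \le\ \rho(k,R)\ \le\ \rho_{\rm conv}(k,R)\ \le\ 60\,\mu(k,R).$$

Thus either ratio is bounded on a set of pairs $(k,R)$ exactly when $\min\{k,R/k\}$ is bounded on it. No logarithmic factor is lost in locating the threshold. The theorem follows from Proposition 1 and Theorem 2 below, together with $\rho\ge1$.

The exponents in Theorem 1 do not match, and we have not determined the true one. Our $c$ is very small, so the lower bound is an asymptotic statement.

### 2.2 From the relaxation to sparse orthonormal components

**Proposition 1.** *For every $A\succeq0$, we have $\mathrm{OPT}^{k,r}_{\rm conv}(A)\le60\,\mu(k,r)\,\lambda^{k,r}(A)$.*

The proof, in Appendix A, combines known tools: bipartite matching as in [1], Maurey's sampling argument [14], and the barrier method of [3] with a weighted potential as in [19].

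### 2.3 Instances with a large gap

**Theorem 2.** *There are absolute constants $c>0$ and $\mu_0$ with the following property. If $\mu=\mu(k,R)\ge\mu_0$, then there are integers $r\le R$ and $s\ge\mu^ck$, and a nonzero matrix $A\succeq0$, such that*

$$\mathrm{OPT}^{k,r}_{\ell_1}(A)\ \ge\ \mu^c\,\lambda^{s,r}(A).$$

Every dual bound obtained by further relaxing ($\ell_1$-relax) inherits this gap. This covers convex integer programs that only approximate its objective, however many integer variables they use. It also covers the Fantope relaxation [18] with the constraint $\sum_{i,j}|X_{ij}|\le rk$.

Our instance is $A=BB^\top$, where the columns of $B$ are sparse and nearly orthonormal. Their inner products can be cancelled by adding many small entries, which costs little in $\ell_1$-norm. The difficulty is to exclude every sparse way of achieving orthogonality, including ways that change $B$ substantially. A direct counting argument fails, because a sparse solution has more free parameters than $B$ has random bits.

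We count information for each overlap instead. We use the pinning lemma [13, 15], an energy-versus-entropy choice of conditioning in the spirit of [2, 16], and a conditionally independent copy as in [20].

## 3 Proof of Theorem 2

### 3.1 The instance

Let $q$ be a sufficiently large integer and set

$$\theta=q^4,\quad L=\theta^{12},\quad d=L^{700},\quad p=d^{100},\quad \kappa=\lfloor\sqrt q\rfloor,\quad \omega=\kappa\log d .$$

Let $N\ge p$ be an integer and let $s=\kappa dN$. No constant below depends on $q$ or $N$.

**Lemma 1.** *There is a family of $m$ subsets of $[p]$, each of size $d$, with the following properties. We call the subsets lines and the elements of $[p]$ points.*

- (G1) *Each point lies on at most $L$ lines, and $pL/(2d)\le m\le pL/d$.*
- (G2) *Two lines share at most one point.*
- (G3) *Any set of at most $d^6$ lines can be ordered so that each line contains at most two points that lie on earlier lines.*

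The proof is a standard random construction, given in Appendix B. An *incidence* is a pair $(i,a)$ with point $i$ on line $a$. An *edge* is a pair of distinct lines that meet. There are $md$ incidences, and each line belongs to at most $dL$ edges.

Put $r=mN$ and $n=(p+m)N\le2pN$. The matrix $B\in\mathbb R^{n\times r}$ has $N$ rows for each point, $r$ further zero rows, and $N$ columns for each line. For an incidence $(i,a)$, its block is $G_{ia}/\sqrt d$, where $G_{ia}$ has entries $\pm1/\sqrt N$. All other blocks vanish.

Let $B_a$ be the $n\times N$ submatrix belonging to line $a$, and let $A=BB^\top$. Each column of $B$ has Euclidean norm $1$ and $\ell_1$-norm $\sqrt{dN}$.

**Lemma 2.** *At least half of all sign choices satisfy the following.*

- (B1) $\|G_{ia}\|\le C$ *for every incidence.*
- (B2) $\|B^\top B-I\|\le d^{-1/3}$.
- (B3) *Every $s$-sparse unit vector $z$ satisfies* $\|B^\top z\|_2^2\le C\omega/q+Cq\max_a\|B_a^\top z\|_2^2$.

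Lemma 2 is proved in Appendix C. Let $\mathcal G$ be the set of these sign choices.

### 3.2 A solution of the ℓ₁-relaxation

**Lemma 3.** *For every sign choice in $\mathcal G$, we have $\mathrm{OPT}^{dN,r}_{\ell_1}(A)\ge r/16$.*

*Proof.* Put $\Delta=B^\top B-I$ and

$$D=(I-B^\top B/16)^{1/2}=\tfrac{\sqrt{15}}4(I-\Delta/15)^{1/2}.$$

Let $V$ be $B/4$ with its $r$ additional zero rows replaced by $D$. Then $V^\top V=I$, and $\operatorname{tr}(V^\top AV)=\|B^\top B\|_F^2/16\ge r/16$.

It remains to bound the $\ell_1$-norms. For a matrix $M$ with $N\times N$ blocks indexed by lines, let $|M|=\max_b\sum_a\|M_{ab}\|$. This norm is submultiplicative and satisfies $|M|\le m\|M\|$. By (G1) and (B1), $|\Delta|\le CL$. The binomial series and (B2) give

$$|D|\le\sum_{j<300}(CL)^j+d^{100}\sum_{j\ge300}d^{-j/3}\le\tfrac12L^{350}=\tfrac12\sqrt d .$$

Each column of $D$ has $\ell_1$-norm at most $\sqrt N|D|$. Hence each column of $V$ has $\ell_1$-norm at most $\frac34\sqrt{dN}$. ∎

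### 3.3 Assigning sparse components to lines

Call a family $(Z_a)$ of $n\times N$ matrices, one for each line, *admissible* if its nonzero columns, taken all together, are orthonormal and $s$-sparse. The following proposition is the core of the proof.

**Proposition 2.** *For some sign choice in $\mathcal G$, every admissible family satisfies*

$$\sum_a\|B_a^\top Z_a\|_*\le C\sqrt\omega\,r/\theta .$$

*Proof of Theorem 2, given Proposition 2.* Fix these signs and an optimal solution of SPCA with sparsity $s$. Assign each of its columns $z$ to a line maximizing $\|B_a^\top z\|_2$, and let $V_a$ collect the columns assigned to $a$. By (B3),

$$\lambda^{s,r}(A)\le C\omega r/q+Cq\sum_a\|B_a^\top V_a\|_F^2 .$$

At most $m/q^2$ lines receive more than $q^2N$ columns. Each contributes at most $\|B_a\|_F^2=N$ to the sum, for a total of at most $r/q^2$.

The columns of the other lines split into $q^2$ admissible families, after padding with zero columns. Since $\|B\|\le2$, we have $\|B_a^\top Z_a\|_F^2\le2\|B_a^\top Z_a\|_*$. By Proposition 2, these families contribute at most $C\sqrt\omega\,r/q^2$. Consequently, for large $q$,

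$$\lambda^{s,r}(A)\le C\omega r/q\le q^{-1/3}r/16 .$$

Given $k$ and $R$, take the largest $q$ with $d^{100}\le\mu$. Then $q$ is at least a fixed positive power of $\mu$, and it is sufficiently large if $\mu_0$ is. Put $N=\lfloor k/d\rfloor$. Since $k\ge d^{200}$ and $R\ge d^{100}k$, we have

$$N\ge p,\qquad r\le R,\qquad s\ge\kappa k/2\ge q^{1/3}k .$$

As $dN\le k$, Lemma 3 gives $\mathrm{OPT}^{k,r}_{\ell_1}(A)\ge q^{1/3}\lambda^{s,r}(A)$. ∎

### 3.4 Proof of Proposition 2

Let $G=(G_{ia})$ be uniform on $\mathcal G$. Let $(Z_a)$ be an admissible family, chosen as a function of $G$, that maximizes $\sum_a\|B_a^\top Z_a\|_*$. It suffices to bound the expectation of this sum.

**Step 1: decomposing the orthogonality equations.** Fix $G$. Let $z_{wa}\in\mathbb R^N$ be row $w$ of $Z_a$, and let $\nu_w=\sum_a\|z_{wa}\|_0$. Admissibility gives

$$\sum_a\|z_{wa}\|_2^2\le1,\qquad \sum_w\nu_w\le\kappa drN .$$

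For each row $w$, let $\Lambda_w$ consist of the $d^6$ lines with the largest $\|z_{wa}\|_0$, ordered as in (G3). Call a point $i\in a$ a *home* of $(w,a)$ in either of two cases:

- row $w$ is one of the $N$ rows of point $i$;
- $a\in\Lambda_w$, and $i$ lies on an earlier line of $\Lambda_w$.

Each pair $(w,a)$ has at most three homes. Obtain $X_{ia}$ from $Z_a$ by zeroing every row $w$ for which $i$ is not a home of $(w,a)$. Then

$$\|X_{ia}\|\le1,\qquad \sum_{(i,a)}\|X_{ia}\|_F^2\le3r.\tag{1}$$

Consider an edge $e=\{a,b\}$ whose lines meet at $i$. Charge each row $w$ to one of the two lines, unless $i$ is a home of both $(w,a)$ and $(w,b)$. If one of the lines is outside $\Lambda_w$, charge the row to such a line. Otherwise charge it to the later one.

Let $T_{eb}$ be $Z_b$ with only the rows charged to $b$ retained, and define $T_{ea}$ likewise. Then

$$0=Z_a^\top Z_b=X_{ia}^\top X_{ib}+Z_a^\top T_{eb}+T_{ea}^\top Z_b.\tag{2}$$

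If $b\in\Lambda_w$, at most two edges charge row $w$ to $b$. Indeed, for such an edge $a$ precedes $b$, so $i$ is one of the at most two points of $b$ on earlier lines. Moreover $i$ is not a home of $(w,a)$, so $a$ is the first line of $\Lambda_w$ through $i$.

We now sparsify $T_{eb}$. Keep the rows with $b\in\Lambda_w$. Keep each other nonzero row independently with probability $\min\{1,d^4\|z_{wb}\|_2^2\}$, and divide it by that probability. The resulting matrix $S_{eb}$ satisfies

$$\mathbb E\|Z_a^\top(S_{eb}-T_{eb})\|_F^2\le N/d^4,\qquad \mathbb E\|S_{eb}\|_F^2\le N+n/d^4 .$$

When $b\notin\Lambda_w$, we have $\|z_{wb}\|_0\le\nu_w/d^6$. Since each line belongs to at most $d^2$ edges,

$$\sum_e\sum_{b\in e}\mathbb E\|S_{eb}\|_0\le2\sum_w\nu_w+d^2\sum_{w,b}d^4\|z_{wb}\|_2^2\,\frac{\nu_w}{d^6}\le3\sum_w\nu_w .$$

For each $(e,b)$, Markov's inequality gives an outcome in which all three quantities are at most four times their expectations. Fix these outcomes as functions of $G$. Then

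$$\|Z_a^\top(S_{eb}-T_{eb})\|_F\le\frac{2\sqrt N}{d^2},\qquad \|S_{eb}\|_F\le4d^{50}\sqrt N,\qquad \sum_{e}\sum_{b\in e}\|S_{eb}\|_0\le12\kappa drN.\tag{3}$$

**Step 2: rounding.** A subset of a ball of radius $\beta$ in a $u$-dimensional normed space contains an $\eta$-net of size at most $(1+2\beta/\eta)^u$. Also, applying $\binom Mu t^u\le e^{tM}$ with $t=1/(2pd)$ gives

$$\log\binom{nN}{u}\le Cu\log d+N^2/d .$$

Consider a random $n\times N$ matrix with $u$ nonzero entries that lies in a given ball. Record $u$, the support, and a net point on that support. This rounds the matrix to within $d^{-60}$ times the radius, and the rounded matrix has entropy at most $C\,\mathbb E[u]\log d+2N^2/d$.

We round four kinds of objects.

1. Round $Z_a$ to $\hat Z_a$ in the operator-norm unit ball, with error at most $d^{-60}$.
2. Round $S_{eb}$ to $\hat S_{eb}$, with Frobenius error at most $\sqrt N/d^2$.
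3. Round an orthogonal polar factor of $B_a^\top Z_a$ to an orthogonal matrix $Y_a$, using an operator-norm $\frac12$-net of size at most $5^{N^2}$. Then
$$\langle B_aY_a,Z_a\rangle\ge\tfrac12\|B_a^\top Z_a\|_*.\tag{4}$$
4. Take the spectral projection of $X_{ia}^\top X_{ia}$ onto the eigenvalues at most $\theta^2/d$, and let $h_{ia}$ be its corank. Round it, within $1/d$ in operator norm, to an orthogonal projection $\Pi_{ia}$ of the same corank. Rounding an orthonormal basis of the kernel shows that $(1+4d)^{h_{ia}N}$ candidates suffice. By (1),
$$\|X_{ia}\Pi_{ia}\|\le2\theta/\sqrt d,\qquad \sum_{(i,a)}h_{ia}\le3dr/\theta^2.\tag{5}$$

Define the random variables

$$x_a=\big(\hat Z_a,(G_{ia})_{i\in a}\big),\qquad S_e=(\hat S_{ea},\hat S_{eb}),\qquad \Xi_0=\big((Y_a)_a,(\Pi_{ia})_{(i,a)}\big).$$

The preceding counts, with (3) and (5), give

$$\mathsf H(x_a)\le C\omega dN^2,\qquad \sum_e\mathsf H(S_e)\le C\omega drN,\qquad \mathsf H(\Xi_0)\le C\omega drN/\theta^2.\tag{6}$$

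Fix an order of the two lines of each edge. For $e=\{a,b\}$ meeting at $i$, put

$$Q_e=\Pi_{ia}X_{ia}^\top X_{ib}\Pi_{ib},\qquad f_e=-\Pi_{ia}\hat Z_a^\top\hat S_{eb}\Pi_{ib},\qquad g_e=-\Pi_{ia}\hat S_{ea}^\top\hat Z_b\Pi_{ib}.$$

By (2), (3) and (5), we always have

$$\|Q_e-f_e-g_e\|_F\le C\sqrt N/d^2,\qquad \|f_e+g_e\|_F\le C\theta^2\sqrt N/d.\tag{7}$$

Given $\Xi_0$ and $S_e$, the matrix $f_e$ depends only on $x_a$, and $g_e$ depends only on $x_b$.

**Step 3: making different lines nearly independent.** Let $u_0=\lfloor m/\theta^2\rfloor$. For any line $a$ and any ordering $\pi$ of the lines, the chain rule gives

$$\sum_{u=0}^{u_0-1}\mathsf I\big(x_a;x_{\pi(u+1)}\mid\Xi_0,x_{\pi(1)},\dots,x_{\pi(u)}\big)\le\mathsf H(x_a).$$

Sum over $a$, and average over $u$ and a uniformly random $\pi$. The next line is uniform among those not yet revealed, and revealed lines carry no conditional information. Hence there is a fixed set $P$ of fewer than $u_0$ lines such that $\Xi=(\Xi_0,(x_a)_{a\in P})$ satisfies

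$$\sum_{a,b}\mathsf I(x_a;x_b\mid\Xi)\le\frac m{u_0}\sum_a\mathsf H(x_a).$$

Put $\iota_e=\mathsf I(x_a;x_b\mid\Xi)+\mathsf H(S_e)$. By (6),

$$\sum_e\iota_e\le C\omega\theta^2drN,\qquad \mathsf H(\Xi)\le C\omega drN/\theta^2.\tag{8}$$

**Step 4: centering the blocks.** Fix an incidence and a value of $\Xi$, and work with the conditional law of $G_{ia}$. Among finite-valued random variables $W$ coupled with $G_{ia}$, choose one that maximizes

$$\mathbb E\big\|\mathbb E[G_{ia}\mid W]\big\|_F^2-\frac{\theta^2}N\,\mathsf I(G_{ia};W).$$

The objective is the average of a continuous function of the posterior law, which ranges over a finite-dimensional simplex. The maximum therefore exists by compactness and Carathéodory's theorem.

Generate these variables $W_{ia}$ from $(\Xi,G_{ia})$, using independent randomness for different incidences. Put

$$\bar G_{ia}=\mathbb E[G_{ia}\mid\Xi,W_{ia}],\qquad \tilde G_{ia}=G_{ia}-\bar G_{ia},\qquad K_{ia}=\tilde G_{ia}Y_a .$$

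By (B1), $\|K_{ia}\|\le C$. For any finite-valued random variable $U$, comparing $W_{ia}$ with the candidate $(W_{ia},U)$ gives

$$\mathbb E\big\|\mathbb E[\tilde G_{ia}\mid\Xi,W_{ia},U]\big\|_F^2\le\frac{\theta^2}N\,\mathsf I(G_{ia};U\mid\Xi,W_{ia}).\tag{9}$$

Since $\|G_{ia}\|_F^2=N$, comparison with a constant gives $\mathsf I(G_{ia};W_{ia}\mid\Xi)\le N^2/\theta^2$.

We next check that the centering is small. A random sign $\varepsilon$ satisfies $(\mathbb E\varepsilon)^2\le2(\log2-\mathsf H(\varepsilon))$ by Pinsker's inequality. By subadditivity of entropy,

$$\mathbb E\|\bar G_{ia}\|_F^2\le\frac2N\big(N^2\log2-\mathsf H(G_{ia}\mid\Xi,W_{ia})\big).$$

As $\mathcal G$ contains at least half of all sign choices,

$$\sum_{(i,a)}\mathsf H(G_{ia}\mid\Xi)\ge\mathsf H(G\mid\Xi)\ge(mdN^2-1)\log2-\mathsf H(\Xi).$$

Combining these bounds with (8) yields

$$\sum_{(i,a)}\mathbb E\|\bar G_{ia}\|_F^2\le C\omega dr/\theta^2.\tag{10}$$

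**Step 5: the contribution of one edge.** We claim that every edge $e=\{a,b\}$, meeting at $i$, satisfies

$$\mathbb E\langle K_{ia}^\top K_{ib},Q_e\rangle\le C\theta^3\sqrt{\iota_e}/d+CN/d^2.\tag{11}$$

Let $\xi_a=(x_a,W_{ia})$ and $\xi_b=(x_b,W_{ib})$. By the construction of the $W$'s,

$$\mathsf I(\xi_a;\xi_b\mid\Xi)=\mathsf I(x_a;x_b\mid\Xi).$$

Using fresh randomness, draw $\xi_b'$ from the conditional law of $\xi_b$ given $(\Xi,S_e,\xi_a)$. Let $g_e'$ be $g_e$ computed from $\xi_b'$ in place of $\xi_b$, and write

$$f_e+g_e=(f_e+g_e')+(g_e-g_e').$$

The first summand has the same law as $f_e+g_e$. By (7), both summands therefore have Frobenius norm at most $C\theta^2\sqrt N/d$.

For the first summand, take $U=(S_e,\xi_a,\xi_b')$. We have

$$\langle K_{ia}^\top K_{ib},f_e+g_e'\rangle=\big\langle\tilde G_{ib},\,K_{ia}(f_e+g_e')Y_b^\top\big\rangle,$$

and the second argument is a function of $(\Xi,U)$. Moreover,

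$$\mathsf I(G_{ib};U\mid\Xi,W_{ib})\le\mathsf I(\xi_b;U\mid\Xi)=\mathsf I(\xi_b;S_e,\xi_a\mid\Xi)\le\iota_e .$$

By (9) and Cauchy–Schwarz, this term has expectation at most $C\theta^3\sqrt{\iota_e}/d$.

For the second summand, take $U=(S_e,\xi_b,\xi_b')$. We have

$$\langle K_{ia}^\top K_{ib},g_e-g_e'\rangle=\big\langle\tilde G_{ia},\,K_{ib}(g_e-g_e')^\top Y_a^\top\big\rangle,$$

and again the second argument is a function of $(\Xi,U)$. The variables $\xi_b$ and $\xi_b'$ are independent and identically distributed given $(\Xi,S_e,\xi_a)$. Hence

$$\mathsf I(G_{ia};U\mid\Xi,W_{ia})\le\mathsf I(\xi_a;U\mid\Xi)\le\mathsf H(S_e)+2\,\mathsf I(\xi_a;\xi_b\mid\Xi,S_e)\le3\iota_e ,$$

and (9) gives the same bound.

Finally, by (7), replacing $f_e+g_e$ with $Q_e$ changes the inner product by at most $CN/d^2$. This proves (11).

**Step 6: summing over points.** For each point $i$, let

$$F_i=\sum_{a\ni i}X_{ia}\Pi_{ia}K_{ia}^\top .$$

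Expand $\sum_i\|F_i\|_F^2$. The diagonal terms total at most $Cr$ by (1). Each edge contributes the cross term $2\langle K_{ia}^\top K_{ib},Q_e\rangle$.

There are at most $mdL$ edges, so (8) gives $\sum_e\sqrt{\iota_e}\le C\theta dr\sqrt{\omega L}$. Using (11) and $L=\theta^{12}$,

$$\sum_i\mathbb E\|F_i\|_F^2\le Cr+C\theta^4r\sqrt{\omega L}\le C\omega rL/\theta^2.\tag{12}$$

Let $Z_{ia}$ be the $N\times N$ block of $Z_a$ in the rows of point $i$. These rows are retained in $X_{ia}$. The corresponding block of $F_i$ therefore has trace $\sum_{a\ni i}\langle K_{ia}\Pi_{ia},Z_{ia}\rangle$, which is at most $\sqrt N\|F_i\|_F$. By (G1), $pNL\le2dr$, so (12) and Cauchy–Schwarz give

$$\mathbb E\sum_{(i,a)}\langle K_{ia}\Pi_{ia},Z_{ia}\rangle\le C\sqrt{\omega d}\,r/\theta.\tag{13}$$

Now write

$$G_{ia}Y_a=K_{ia}\Pi_{ia}+K_{ia}(I-\Pi_{ia})+\bar G_{ia}Y_a .$$

By (5) and (10), the expected squared Frobenius norms of the last two terms sum to at most $C\omega dr/\theta^2$ over all incidences. Also $\sum_{(i,a)}\|Z_{ia}\|_F^2\le r$. Thus (13) remains true with $G_{ia}Y_a$ in place of $K_{ia}\Pi_{ia}$. By (4),

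$$\mathbb E\sum_a\|B_a^\top Z_a\|_*\le\frac2{\sqrt d}\,\mathbb E\sum_{(i,a)}\langle G_{ia}Y_a,Z_{ia}\rangle\le C\sqrt\omega\,r/\theta .$$

This proves Proposition 2. ∎

## Appendix A: Proof of Proposition 1

Write $\lambda=\lambda^{k,r}(A)$, and define the seminorm $\|V\|_A=\operatorname{tr}(V^\top AV)^{1/2}$. Let $V$ be feasible for the convex relaxation. For a set $H$ of rows, let $V_H$ be $V$ with all other rows zeroed. Since $VV^\top\preceq I$, and any $r$ distinct coordinate vectors are feasible for SPCA,

$$\|V_H\|_A^2\le\sum_{i\in H}A_{ii}\le\lceil|H|/r\rceil\,\lambda.\tag{14}$$

**The bound in terms of $k$.** Let $H$ consist of the rows of $\ell_1$-norm greater than $1$, so that $|H|\le r\sqrt k$. Let $W=V-V_H$ have columns $w_j$. Put $a_j=Aw_j/\|w_j\|_A$, or $a_j=0$ if the denominator vanishes. Then $a_ja_j^\top\preceq A$ and $a_j^\top w_j=\|w_j\|_A$.

The matrix $(|W_{ij}|)$ is nonnegative, with row sums at most $1$ and column sums at most $\lceil\sqrt k\rceil$. These constraints define an integral polytope. Hence there are disjoint sets $J_1,\dots,J_r$, each of size at most $\lceil\sqrt k\rceil\le k$, with

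$$\sum_j\lambda_{\max}(A_{J_jJ_j})\ge\sum_j\sum_{i\in J_j}[a_j]_i^2\ge\sum_{i,j}[a_j]_i^2|W_{ij}|\ge\|W\|_A^2/\sqrt k .$$

The last inequality is Cauchy–Schwarz in each column.

If some set is empty, give it an unused coordinate, or split a larger set when none is unused. Since $A\succeq0$, splitting does not decrease the sum of the largest eigenvalues. The leading eigenvectors of these submatrices are feasible for SPCA, so $\|W\|_A^2\le\sqrt k\,\lambda$. Together with (14), this gives $\|V\|_A^2\le4\lceil\sqrt k\rceil\lambda$, which also settles $k=1$.

For the second bound we need the following lemma.

**Lemma 4.** *Let $x$ be a finite-valued random vector such that $\Sigma=r\,\mathbb E[xx^\top]$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le r$. Then there is a matrix $X$ with $r$ columns, each a multiple of a value of $x$, such that $\|X\|\le1$ and $\|X\|_A^2\ge\langle A,\Sigma\rangle/4$.*

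*Proof.* We may assume $\Sigma\ne0$. Let $\Phi(u,M)=\operatorname{tr}(\Sigma(uI-M)^{-1})$. Starting from $u=1/2$ and $M=0$, we maintain $M\prec uI$ and $\Phi(u,M)\le2r$.

In one step, put $u'=u+1/(2r)$, $P=(u'I-M)^{-1}$, and

$$\delta=\Phi(u,M)-\Phi(u',M)\ge\frac{\operatorname{tr}(\Sigma P^2)}{2r},\qquad \psi(x)=\frac{x^\top P^2x}{\delta}+x^\top Px .$$

Then $\mathbb E\psi(x)\le4$, so some nonzero value of $x$ satisfies $x^\top Ax/\psi(x)\ge\langle A,\Sigma\rangle/(4r)$. Take $x/\sqrt{\psi(x)}$ as the next column, and let $M'=M+xx^\top/\psi(x)$.

Since $x^\top Px<\psi(x)$, we have $M'\prec u'I$. The Sherman–Morrison formula gives

$$\Phi(u',M')=\Phi(u',M)+\frac{x^\top P\Sigma Px}{\psi(x)-x^\top Px}\le\Phi(u',M)+\delta=\Phi(u,M).$$

After $r$ steps, $u=1$ and $M=XX^\top$. ∎

**The bound in terms of $r/k$.** Let $k\ge2$, $h=\lceil k/2\rceil$ and $t=\min\{r,\lfloor k/2\rfloor\}$. Now let $H$ consist of the $r$ rows of largest $\ell_1$-norm. All rows and columns of $W=V-V_H$ have $\ell_1$-norm at most $\sqrt k$.

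Choose a column $w$ of $W$ uniformly. Let $x$ be the average of $h$ independent vectors, each equal to $\|w\|_1\operatorname{sign}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. Set $x=0$ if $w=0$. Then

$$\mathbb E[xx^\top\mid w]=(1-1/h)\,ww^\top+(\|w\|_1/h)\operatorname{diag}(|w|).$$

Thus $\Sigma=r\,\mathbb E[xx^\top]$ satisfies $\Sigma\preceq3I$ and $\operatorname{tr}\Sigma\le3r$. Jensen's inequality gives $\langle A,\Sigma\rangle\ge\|W\|_A^2$.

Apply Lemma 4 to $x/\sqrt3$ and keep the best $t$ columns. They form a matrix $X$ with $h$-sparse columns that vanishes on $H$ and satisfies

$$\|X\|\le1,\qquad \|X\|_A^2\ge\frac t{12r}\|W\|_A^2 .$$

Insert $\pm(I_t-X^\top X)^{1/2}$ in $t$ rows of $H$. For one of the two signs the objective does not decrease. Append the coordinate vectors of the other $r-t$ rows of $H$. The resulting matrix has $r$ orthonormal columns, each with at most $h+t\le k$ nonzero entries.

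Hence $\|W\|_A^2\le12(r/t)\lambda$. By (14) and $\lfloor k/2\rfloor\ge k/3$,

$$\|V\|_A^2\le(1+\sqrt{12})^2(r/t)\,\lambda\le60\max\{1,r/k\}\,\lambda .\qquad∎$$

## Appendix B: Proof of Lemma 1

Take $L$ independent uniform partitions of $[p]$ into labelled lines of size $d$. Any $t\le p/2$ specified incidences all occur with probability at most $(2d/p)^t$.

To order a set of lines, repeatedly remove a line with at most two points on the remaining lines, and place it after them. If (G3) fails, this process stops at a nonempty set of at most $d^6$ lines, each having three points on other lines of the set.

Choose three such points on each line, and for each chosen point a second line of the set through it. This gives $t\le6d^6$ incidences involving at most $t/3$ lines and $t/2$ points. The probability that such a configuration exists is at most

$$\sum_{t=1}^{6d^6}t\,(2p)^{5t/6}\,t^{2t}\,(2d/p)^t\le\sum_{t=1}^{6d^6}\big(8t^2d\,p^{-1/6}\big)^t=o(1).$$

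The expected number of pairs of lines sharing two points is at most $(pL/d)^2p^2(2d/p)^4\le16d^4$. Some outcome therefore satisfies (G3) and has at most $32d^4$ such pairs. Deleting one line from each pair gives (G1) and (G2). ∎

## Appendix C: Proof of Lemma 2

Choose the signs independently and uniformly.

**(B1).** An $N\times N$ matrix of independent signs has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [17, Theorem 4.4.5]. Since $N\ge p$, a union bound gives (B1) with probability $1-o(1)$.

**(B2).** We use the following bound from [4]. Let $\Gamma$ have $r\ge2$ rows and independent centered Gaussian entries. Let $\sigma_R^2$ and $\sigma_C^2$ be the largest row sum and column sum of their variances, and let $\sigma_*^2$ be the largest variance. Then

$$\mathbb E\|\Gamma\Gamma^\top-\mathbb E\Gamma\Gamma^\top\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log r}+\sigma_*^2\log r\big).$$

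Obtain $\Gamma$ by multiplying the entries of $B^\top$ by absolute values of independent standard Gaussians. Here $\sigma_R=1$, $\sigma_C^2\le L/d$, $\sigma_*^2=1/(dN)$ and $\log r\le N$. Also

$$\mathbb E[\Gamma\Gamma^\top-I\mid B]=\tfrac2\pi(B^\top B-I).$$

Jensen's inequality gives $\mathbb E\|B^\top B-I\|\le C\sqrt{L/d}$. By Markov's inequality, (B2) holds with probability $1-o(1)$.

**(B3).** Let $\sigma_a(z)$ be the Euclidean norm of $z$ on the rows of the points of line $a$. Fix $z$ with $\|z\|_2\le1$. The entries of $B^\top z$ are independent, and those in block $a$ are subgaussian with variance proxy $\sigma_a(z)^2/(dN)$. These proxies sum to at most $L/d$.

A subgaussian variable $\zeta$ with proxy $v$ satisfies $\mathbb Ee^{t\zeta^2}\le e^{2tv}$ for $0\le tv\le1/4$. Taking $t=qdN/16$, we get

$$\mathbb P\Big(\sum_{a:\ \sigma_a(z)^2\le4/q}\|B_a^\top z\|_2^2>2L/d+u\Big)\le e^{-uqdN/16}.$$

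The $s$-sparse vectors in the unit ball have a $q^{-1/2}$-net of size $e^{C\omega dN}$. Take a union bound over this net with $u=C'\omega/q$, for a large constant $C'$. Then pass to arbitrary vectors using $\|B\|\le2$ and the fact that each $\sigma_a$ is 1-Lipschitz. With probability $1-o(1)$, every $s$-sparse $z$ in the unit ball satisfies

$$\sum_{a:\ \sigma_a(z)^2\le1/q}\|B_a^\top z\|_2^2\le C\omega/q.\tag{15}$$

Now split an $s$-sparse unit vector as $z=z'+z''$, where $z'$ is its restriction to the points carrying squared norm greater than $1/(4q^2)$. There are at most $4q^2$ such points. By (B1), the rows of $B$ at one point have operator norm at most $C\sqrt{L/d}$. Hence

$$\|B^\top z'\|_2^2\le Cq^2L/d\le q^{-2}.$$

Fewer than $2q$ lines have $\sigma_a(z'')^2>1/q$. Otherwise (G2) and inclusion–exclusion would give

$$\|z''\|_2^2>2-\binom{2q}2\frac1{4q^2}>1 .$$

Applying (15) to $z''$, we obtain

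$$\|B^\top z''\|_2^2\le C\omega/q+2q\max_a\|B_a^\top z''\|_2^2 .$$

Together with the bound on $\|B^\top z'\|_2$, this proves (B3). ∎
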